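\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{The Optimal Size of Score Networks on\\ Arbitrary Low-Dimensional Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models rely on neural networks to represent the score of noisy data, and the data are often far from smooth. Mu et al.\ showed that if a distribution in $\R^n$ has a support with covering numbers $\cO(r^{-d})$, then its score can be approximated to error $\epsilon$ after time $t_0$ by a ReLU network of width $\tO(n^{M+\frac{(M+2)d}{2(M+1)}}t_0^{-d/2}\delta^{-\frac{d}{M+1}})$, where $\delta=\epsilon\sqrt{t_0}$ and $M$ is a Taylor order. Under the same assumption, we construct a network of polylogarithmic depth whose total number of parameters is
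$$\tO\Big(n\,t_0^{-d/2}\min_{M\ge1}\big(n^{M(M-1)}\delta^{-2d}\big)^{\frac1{d+2M+2}}\Big).$$
We prove that this is optimal for such networks, up to logarithmic factors and jointly in $n$, $\epsilon$ and $t_0$, when $1/\delta$ is at most polynomial in $n$. We also show that width $\tO(t_0^{-d/2}\delta^{-2d/(d+4)})$ suffices in every ambient dimension, and that this is the best dimension-free width at any depth. Our lower bound confirms the $t_0^{-d/2}$ barrier conjectured by Mu et al.\ for networks of polylogarithmic depth. The construction stores each order of the Taylor expansion at its own spatial scale and samples the remainder.
\end{abstract}

\section{Introduction}
The success of score-based diffusion models \cite{DDPM,SDE} has been followed by a substantial theory, covering the number of samples they need, the number of denoising steps they take, and the size of the networks they use. The last question underlies the other two. A guarantee that assumes an accurate score is useful only if a network of reasonable size can represent one.

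Most answers to this question assume a smooth density on a subspace or a smooth manifold. Data with corners, atoms or fractal structure satisfy neither assumption. Mu et al.\ \cite{Mu} removed both, and asked only that the support be covered by $C_Pr^{-d}$ balls of radius $r$. Their bound, however, has a degree in the ambient dimension $n$ and in the inverse accuracy that grows linearly with $d$. For $d=20$, their first-order network has width proportional to $n^{16}\epsilon^{-10}$. They gave no lower bound, and left open whether even the factor $t_0^{-d/2}$ in the early stopping time is necessary.

We determine how much of this cost is necessary. Writing $\delta=\epsilon\sqrt{t_0}$, our contributions are:
\begin{itemize}
\item We construct smaller networks under the hypotheses of \cite{Mu}. At every Taylor order $M$, our bound on the \emph{total size} has smaller exponents in $n$, $1/\epsilon$ and $1/t_0$ than their bound on the \emph{width}. At $M=1$ the size is linear in $n$, the width does not depend on $n$, and the exponent of $1/\epsilon$ is $2d/(d+4)<2$.
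\item We prove matching lower bounds for networks with arbitrary real weights. When $1/\delta$ is at most polynomial in $n$, they determine the optimal size at polylogarithmic depth up to logarithmic factors. They also show that the dimension-free width is optimal at every depth.
\item We introduce a multiscale discretization of the data distribution, and show that its accuracy as a density at one noise level controls the score at all higher noise levels. Neither step involves the ambient dimension in its error constants or needs any regularity of the measure.
\end{itemize}

\section{Background and Related Work}
We use the variance exploding forward process $X_t=X_0+w_t$, where $X_0\sim p_0$ and $w$ is an independent Brownian motion in $\R^n$. Other standard schedules differ from it by a rescaling of space and time. The density of $X_t$ is $p_t=p_0*\varphi_t$, where $\varphi_t$ is the density of $N(0,tI_n)$. The backward process is driven by the score, which by Tweedie's formula equals
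$$\nabla\log p_t(x)=\frac{m_t(x)-x}{t},\qquad m_t(x)=\E[X_0\mid X_t=x].$$
As in \cite{Mu}, a network $s_\theta(x,t)$ predicts $m_t(x)$, and its error is
\begin{equation}\label{mse}
\mathcal E_t(s_\theta)=\E\Big\|\nabla\log p_t(X_t)-\frac{s_\theta(X_t,t)-X_t}{t}\Big\|^2=\frac{\E\|s_\theta(X_t,t)-m_t(X_t)\|^2}{t^2}.
\end{equation}
Our target is $\mathcal E_t\le\delta^2/t$ for all $t\ge t_0$. For $\delta=\epsilon\sqrt{t_0}$ this gives $\mathcal E_t\le\epsilon^2$, which is the criterion of \cite{Mu} up to a constant. The two criteria agree at $t=t_0$, the only time used in our lower bounds.

For $d>0$ and $C_P,R\ge1$, let $\cP=\cP(n,d,C_P,R)$ be the class of distributions on $\R^n$ whose support $K$ has diameter at most $R$ and satisfies $\cN(K,r)\le C_Pr^{-d}$ for all $r<1$. Here $\cN(K,r)$ is the least number of closed balls of radius $r$ covering $K$. Throughout,
$$P=C_Pt_0^{-d/2}.$$
The \emph{depth} $D\ge1$ of a ReLU network is its number of hidden layers, and its \emph{width} $W$ is the size of the largest hidden layer. Its \emph{size} $S$ is the number of neurons, including inputs and outputs, plus the number of nonzero weights. In particular $W\le S$. The symbols $\tO$ and $\tilde\Omega$ hide constants and powers of $L=\log\frac{2nC_PR}{t_0\delta}$, both of which may depend on $d$.

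\subsection{Prior Theoretical Guarantees}
Work on low-dimensional data has concentrated on three resources:
\begin{enumerate}
\item the samples needed to learn the distribution;
\item the steps needed to simulate the backward process;
\item the parameters needed to represent the score.
\end{enumerate}
For the first, rates governed by the intrinsic dimension are known on subspaces \cite{Oko,Chen}, on manifolds \cite{Azangulov,Zhang,FSLN}, and for general measures of small Wasserstein dimension \cite{CBB}. For the second, the number of steps is controlled by the intrinsic dimension \cite{LiYan,Huang,Potaptchik}.

For the third, Fu and Lee \cite{FuLee} treat all sub-Gaussian distributions, but in low ambient dimension, with an error that scales as $t^{-n/2}$. Zhang et al.\ \cite{Zhang} and Fu et al.\ \cite{FSLN} treat H\"older densities that are bounded below on a smooth manifold. Their bounds are polynomial in $n$ with a degree that grows with $d$. Smoothness lets them improve on $t_0^{-d/2}$, and our lower bound does not apply to their smaller classes.

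The closest work, and the best bound we know of for the class $\cP$, is Theorem 1 of Mu et al.\ \cite{Mu}. They cover the support at a single scale, expand the Gaussian kernel to order $M\le\sqrt n$ in every ball, and combine the expansions with a softmax. Table~\ref{tab:compare} compares the results. If $K$ lies on a $d'$-dimensional manifold of positive reach and $t_0$ is small, they reduce the exponent of $n$ to $M$. Ours is at most $(M+1)/2$ without that assumption.

\begin{table}[h]
\centering
\caption{Comparison with \cite{Mu} at Taylor order $M$.}\label{tab:compare}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
\toprule
 & This work (total size) & Mu et al.\ (width)\\
\midrule
Exponent of $n$ & $1+\frac{M(M-1)}{d+2M+2}$ & $M+\frac{(M+2)d}{2M+2}$\\
Exponent of $1/\epsilon$ & $\frac{2d}{d+2M+2}$ & $\frac{2d}{2M+2}$\\
Exponent of $1/t_0$ & $\frac d2+\frac{d}{d+2M+2}$ & $\frac d2+\frac{d}{2M+2}$\\
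Width independent of $n$ & Yes, at $M=1$ & No\\
Lower bound & Matching, at the best $M$ & None\\
\bottomrule
\end{tabular}
\end{table}

From \cite{Mu} we keep the problem, the use of local expansions of the kernel, and the softmax normalization. The origins of our other tools are given where they are introduced.

\section{Main Results}
This section states five theorems and explains the ideas behind them. Complete proofs and explicit logarithmic factors are in the appendix. Define
\begin{equation}\label{NM}
N_M(n,\delta)=\big(n^{M(M-1)}\delta^{-2d}\big)^{\frac1{d+2M+2}},\qquad N_*(n,\delta)=\min_{M\ge1}N_M(n,\delta).
\end{equation}
Note that $N_1=\delta^{-2d/(d+4)}$ does not depend on $n$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $t_0,\delta\in(0,1/2]$.
\begin{enumerate}
\item[(1)] For every $p_0\in\cP$ there is a ReLU network with $\mathcal E_t(s_\theta)\le\delta^2/t$ for all $t\ge t_0$, and
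$$D=\tO(1),\qquad S=\tO\big(nP\,N_*(n,\delta)\big).$$
\item[(2)] The same accuracy is attained by a network with
$$D=\tO(1),\qquad W=\tO\big(P\,\delta^{-2d/(d+4)}\big),$$
where not even the hidden factors depend on $n$.
\item[(3)] Fix $A>0$ and let $R\ge C_P^{1/d}$. Suppose that $n$, $1/t_0$ and $1/\delta$ exceed a constant depending on $d$ and $A$, and that $\delta\ge n^{-A}$. Then any bounds $S,D$, or any bound $W$, under which this accuracy is attainable for all $p_0\in\cP$ satisfy, with constants depending on $d$ and $A$,
$$SD=\tilde\Omega\big(nP\,N_*(n,\delta)\big),\qquad W=\Omega\big(\min\{n,\,P\,\delta^{-2d/(d+4)}\}\big).$$
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:disc} replaces $p_0$ by a finite formula that reproduces $p_t$ at one time. Theorem~\ref{thm:transfer} shows that this formula reproduces the score at all later times, and Theorem~\ref{thm:relu} implements it with a network. Theorem~\ref{thm:lower} gives the lower bounds.

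\subsection{Theorem 2: A Multiscale Discretization Formula}
\begin{definition}
A \emph{rule of order $M$} is a functional
$$\Lambda f=\sum_{\alpha=1}^JT_\alpha:\nabla^{j_\alpha}f(c_\alpha),\qquad c_\alpha\in\R^n,\quad 0\le j_\alpha\le M,\quad T_\alpha\in(\R^n)^{\otimes j_\alpha},$$
where ``$:$'' is the inner product of tensors. Its \emph{length} is $J$ and its \emph{cost} is $\cK=\sum_\alpha n^{\max\{1,j_\alpha\}}$. It is \emph{admissible} if every $c_\alpha$ is within distance $1$ of $K$ and $\sum_\alpha\|T_\alpha\|_F\le2M+3$. We write $q_t(x)=\Lambda\varphi_t(x-\cdot)$ for the resulting approximation of $p_t(x)$.
\end{definition}

A Taylor expansion at a single scale $r$ has remainder $r^{M+1}$, and pays for a tensor with $n^M$ entries in every ball. But low-order tensors are much cheaper than high-order ones, so we can afford many more of them. We therefore evaluate the $j$th derivative on its own net, of radius $r_j$, with $r_0\le r_1\le\dots\le r_M$. The remainder becomes the product $r_0r_1\cdots r_M$, and we choose the radii so that all orders have the same cost. We then estimate the remainder by sampling, which gains a further factor $N^{-1/2}$ from $N$ samples. The outcome is the error function
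\begin{equation}\label{FM}
F_M(n,N)=N^{-1/2}\cdot N^{-1/d}\prod_{j=1}^M\Big(\frac{n^{j-1}}N\Big)^{1/d}=N^{-\frac12-\frac{M+1}d}\,n^{\frac{M(M-1)}{2d}},
\end{equation}
and $N_M(n,\delta)$ is the solution of $F_M(n,N)=\delta$.

\begin{theorem}\label{thm:disc}
Let $p_0\in\cP$, $\tau\in(0,1]$ and $k\ge2$, and let $M\ge1$ and $N\ge n^{M-1}$ be integers. Put $\bar J=(M+2)\,C_P(9k/\tau)^{d/2}N$. There is an admissible rule of order $M$, length at most $\bar J$ and cost at most $n\bar J$, such that
$$\|q_\tau/p_\tau-1\|_{L^k(p_\tau)}\le9\sqrt k\,(2M+2)^{M+1}F_M(n,N).$$
\end{theorem}

Interpolation from derivatives of successive orders at different points is the classical Abel--Goncharov scheme; see \cite{CMS} for multivariate versions. The sampling step is Maurey's empirical method \cite{Pisier}, which was combined with coverings by Makovoz \cite{Makovoz} and with local polynomial interpolation by Siegel and Xu \cite{SiegelXu}. What we add is the use of a different net for each order, and this produces the optimal dependence on $n$.

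\subsection{Theorem 3: From One Density to All Scores}
The function $q_t$ may be negative, and Theorem~\ref{thm:disc} says nothing about its gradient or about other times. All three difficulties are resolved by the fact that $q_t/p_t$ is a conditional expectation of $q_\tau/p_\tau$.

\begin{theorem}\label{thm:transfer}
Suppose that a rule satisfies $\|q_\tau/p_\tau-1\|_{L^k(p_\tau)}\le\eta$ for some $k\ge4$. For every $t\ge2\tau$, the set $G_t=\{q_t\ge p_t/2\}$ satisfies $p_t(G_t^c)\le(2\eta)^k$, and
$$t\int_{G_t}\Big\|\frac{\nabla q_t}{q_t}-\nabla\log p_t\Big\|^2p_t\,dx\le C\eta^2\log\big(2\,\cN(K,\sqrt t)\big),$$
where $C$ is an absolute constant.
\end{theorem}

Bounds on score error in terms of density error are a standard tool in empirical Bayes theory \cite{JiangZhang,Saha,WWY}. Comparing two different times, as in a reverse Poincar\'e inequality \cite{BGL}, gives a version that allows signed approximations and has no factor of $n$. The proof also bounds the posterior covariance by the metric entropy of the support, an idea from the sampling literature \cite{LiYan,Huang,Potaptchik}.

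\subsection{Theorem 4: Neural Network Approximation}
A rule approximates $m_t$ by $\tilde m_t(x)=x+t\nabla q_t(x)/q_t(x)$. A network can evaluate this expression at essentially the cost of storing the rule.

\begin{theorem}\label{thm:relu}
Let $p_0\in\cP$ with $0\in K$, and let $t_0,\delta\in(0,1/2]$. Given an admissible rule of order $M$, length $J$ and cost $\cK$, put $U=20M\cK R/(t_0\delta)$. There is a ReLU network with $\|s_\theta\|\le3R$ everywhere, depth $\cO(M^5\log^2U)$ and size $\cO(M^7\cK\log^2U)$, such that for each $t\in[t_0,16R^2/\delta^2]$,
\begin{equation}\label{neterror}
\|s_\theta(x,t)-m_t(x)\|\le4\|\tilde m_t(x)-m_t(x)\|+\delta\sqrt{t_0}/4
\end{equation}
for all $x\in G_t$ outside a set of $p_t$-measure at most $\delta^2t_0/(64R^2)$. If $M=1$, there is also a network with the same guarantees that has width $\cO(J)$ and depth $\cO(\log^2\frac{JR}{t_0\delta})$.
\end{theorem}

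\subsection{Theorem 5: Matching Lower Bounds}
\begin{theorem}\label{thm:lower}
For every $d>0$ and integer $M\ge1$ there is $c=c(d,M)>0$ with the following property. Let $n\ge\lceil d\rceil+2M+2$, $R\ge C_P^{1/d}$ and $t_0,\delta\le c$.
\begin{enumerate}
\item[(1)] If every $p_0\in\cP$ admits a ReLU network of size at most $S$ and depth at most $D$ with $\mathcal E_{t_0}\le\delta^2/t_0$, then
$$SD\log S\ge\frac{c\,nP\min\{N_*(n,\delta),\,n^M\}}{\log(n/\delta)}.$$
\item[(2)] There is $p_0\in\cP$ for which every network with $\mathcal E_{t_0}\le\delta^2/t_0$ has width $W\ge c\min\{n,\,P\delta^{-2d/(d+4)}\}$.
\end{enumerate}
\end{theorem}

The hard distributions have the same multiscale structure as the rule of Theorem~\ref{thm:disc}. Each consists of about $P$ trees with $N$ leaves, whose levels lie in orthogonal subspaces and have edge lengths $r_M\ge\dots\ge r_1$. Every leaf carries a small displacement that encodes about $n$ bits. Multilinear test functions recover these displacements from the posterior mean, with signal strength of order $F_M(n,N)$. An accurate network must therefore distinguish $e^{\Omega(nPN)}$ cases. We convert this into a bound on size through the pseudo-dimension, following \cite{Maiorov,Achour}.

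\section{Examples}
\paragraph{Fixed order.} Table~\ref{tab:example} evaluates the two upper bounds at $d=20$. At $M=1$ our width is $\tO(P\delta^{-5/3})$.

\begin{table}[h]
\centering
\caption{The bounds for $d=20$, divided by $P$ and without logarithmic factors.}\label{tab:example}
\begin{tabular}{c|c|c|c}
\toprule
 & $M=1$ & $M=3$ & $M=9$\\
\midrule
Width in \cite{Mu} & $n^{16}\delta^{-10}$ & $n^{31/2}\delta^{-5}$ & $n^{20}\delta^{-2}$\\
Size in Theorem~\ref{thm:main} & $n\,\delta^{-5/3}$ & $n^{17/14}\delta^{-10/7}$ & $n^{14/5}\delta^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The best order.} Let $\delta=n^{-a}$. By Lemma~\ref{lem:order}, the best order is the least $M$ with $a\le M(M+d+3)/(2d)$. The exponent of $n$ in the optimal size is thus a concave, piecewise linear function of $a$. First order is optimal whenever $\delta\ge n^{-1/2-2/d}$. The exponent is unbounded as $a\to\infty$, so no size bound of the form $P\cdot\mathrm{poly}(n,\log(1/\delta))$ holds on $\cP$.

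\paragraph{Early stopping.} Fix $\epsilon$, $n\ge\lceil d\rceil+4$ and $R\ge C_P^{1/d}$, and let $t_0\to0$. Theorem~\ref{thm:lower} with $M=1$ shows that networks of polylogarithmic depth need size $\tilde\Omega(t_0^{-d/2})$. This is the lower bound asked for in the conclusion of \cite{Mu}. Since $N_*\le N_M$ for every $M$, Theorem~\ref{thm:main} attains size $t_0^{-d/2-o(1)}$.

\section{Conclusion}
For distributions constrained only by the covering numbers of their support, we have determined the optimal size of a score network of polylogarithmic depth, and the optimal dimension-free width, up to logarithmic factors.

The results have three limitations. First, the size bounds match only when $1/\delta$ is at most polynomial in $n$. The upper bound holds at all accuracies, but we do not claim that it is sharp beyond this range. Second, our lower bound concerns the product $SD$, so it does not exclude smaller networks of very large depth. Third, these are approximation results, and do not show that training finds the networks we construct.

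\appendix

\section{Proof of Theorem 1}
We deduce Theorem~\ref{thm:main} from Theorems~\ref{thm:disc}--\ref{thm:lower}, which are proved in the following sections. We first locate the minimum in (\ref{NM}).

\begin{lemma}\label{lem:order}
Let $n\ge2$ and $\delta\le1$. There is a least integer $M_*=M_*(n,\delta)\ge1$ with $N_{M_*}\le n^{M_*}$. It satisfies $N_*=N_{M_*}$ and $n^{M_*-1}\le N_*\le\delta^{-2}$.
\end{lemma}
\begin{proof}
From (\ref{NM}),
$$(d+2M+4)\log N_{M+1}=(d+2M+2)\log N_M+2\log n^M,$$
so $N_{M+1}$ lies between $N_M$ and $n^M$. As long as $N_M>n^M$ we have $n^M\le N_{M+1}\le N_M$, and this cannot continue forever. Once $N_M\le n^M$ we have $N_M\le N_{M+1}\le n^{M+1}$, so the sequence is nondecreasing from then on. Finally, $1\le N_1\le\delta^{-2}$.
\end{proof}

\subsection{Proof of Parts 1 and 2 (Upper Bounds)}
A translation changes only the biases of a network, so assume $0\in K$. Then $\|m_t\|\le R$. Take $M=M_*$ for part (1) and $M=1$ for part (2). By Lemma~\ref{lem:order}, in both cases $N_M\ge n^{M-1}$ and $M\le1+2\log(1/\delta)/\log n$. With a large absolute constant $C_0$, set
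$$\tau=\frac{t_0}2,\qquad k=4+\Big\lceil\frac{\log(R^2/t_0)}{\log(1/\delta)}\Big\rceil,\qquad\eta=\frac{\delta}{\sqrt{C_0\log(2P)}}\le\frac\delta8,$$
$$N=\big\lceil(2M+2)^d\cdot81C_0k\log(2P)\cdot N_M\big\rceil.$$
For $\lambda_1,\lambda_2\ge1$, (\ref{FM}) gives $F_M(n,\lambda_1\lambda_2N_M)\le\lambda_1^{-(M+1)/d}\lambda_2^{-1/2}\delta$. Hence the rule of Theorem~\ref{thm:disc} satisfies $\|q_\tau/p_\tau-1\|_{L^k(p_\tau)}\le\eta$. Let $s_\theta$ be the network that Theorem~\ref{thm:relu} associates with it.

We always have $\|s_\theta-m_t\|\le4R$, so $t\mathcal E_t\le\delta^2$ for $t\ge16R^2/\delta^2$. For the remaining $t\ge t_0$, note that $\cN(K,\sqrt t)\le P$ and
$$(2\eta)^k\le4^{-k}\delta^k\le\frac{\delta^2t_0}{256R^2}.$$
Use (\ref{neterror}) and Theorem~\ref{thm:transfer} where (\ref{neterror}) is guaranteed, and the bound $4R$ elsewhere. For $C_0\ge128C$ this gives
$$t\mathcal E_t\le32C\eta^2\log(2P)+\frac{\delta^2}8+\frac{16R^2}{t_0}\Big(\frac{\delta^2t_0}{256R^2}+\frac{\delta^2t_0}{64R^2}\Big)\le\delta^2.$$

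The length of the rule is at most $\bar J=\cO_d(M^{d+1}k^{1+d/2}\log(2P)\,PN_M)$, and its cost is at most $n\bar J$. Since $k,M=\cO(L)$, we have $\log U=\cO_d(L)$. Part (1) therefore holds with
$$D=\cO_d(M_*^5L^2),\qquad S=\cO_d\big(M_*^{d+8}k^{1+d/2}L^3\cdot nPN_*\big).$$
With $L_0=\log\frac{2C_PR}{t_0\delta}$, part (2) holds with
$$D=\cO_d(L_0^2),\qquad W=\cO_d\big(k^{1+d/2}\log(2P)\cdot P\delta^{-2d/(d+4)}\big).$$
If $\delta=\epsilon\sqrt{t_0}$ with $\epsilon\le1$, as in \cite{Mu}, then $k\le7+2\log_2R$.

\subsection{Proof of Part 3 (Lower Bounds)}
Apply Theorem~\ref{thm:lower} with $M=\lceil2A\rceil$. Then $N_*\le\delta^{-2}\le n^M$, so the minimum in its first part equals $N_*$. Either $S\ge nPN_*$ or $\log S=\cO_d(L)$, and in both cases the bound on $SD$ follows. The bound on $W$ is the second part of Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem 2}
\subsection{Proof Step 1: Multiscale Expansion}
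Set
$$\rho=\sqrt{\frac{\tau}{9k}},\qquad P_\rho=C_P\rho^{-d},\qquad r_j=\rho\Big(\frac{n^{j-1}}N\Big)^{1/d}\quad(1\le j\le M),\qquad r_0=r_1.$$
Then $r_0\le\dots\le r_M\le\rho<1/3$. Let $\mathcal C_j$ be the set of centers of a minimal $r_j$-covering of $K$, so that $|\mathcal C_0|\le P_\rho N$ and $|\mathcal C_j|\le P_\rho N/n^{j-1}$ for $j\ge1$. The coverings need not be nested.

Fix $y\in K$. Let $c_j$ be the first point of $\mathcal C_j$, in a fixed order, within distance $r_j$ of $y$. With independent $\theta_0,\dots,\theta_M$ uniform on $[0,1]$, define
$$z_0=y,\qquad v_j=z_j-c_j,\qquad z_{j+1}=c_j+\theta_jv_j.$$
Since $z_{j+1}$ lies on the segment from $c_j$ to $z_j$, induction gives $z_{j+1}\in B(y,r_j)$ and $\|v_j\|\le2r_j$. Write $V_j=v_0\otimes\dots\otimes v_{j-1}$, with $V_0=1$. For smooth $f$, the fundamental theorem of calculus gives
$$V_j:\nabla^jf(z_j)=V_j:\nabla^jf(c_j)+\E_{\theta_j}\big[V_{j+1}:\nabla^{j+1}f(z_{j+1})\big].$$
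Taking expectations and summing over $j$,
\begin{equation}\label{expansion}
f(y)=\Pi_yf+\E_\theta\big[V_{M+1}:\nabla^{M+1}f(z_{M+1})\big],\qquad\Pi_yf:=\sum_{j=0}^M\E_\theta[V_j]:\nabla^jf(c_j).
\end{equation}
Each coefficient $\E_\theta[V_j]$ has Frobenius norm at most $1$.

\subsection{Proof Step 2: The Remainder in One Cell}
Partition $K$ into at most $P_\rho$ Borel cells, each contained in a ball of radius $\rho$. Write $p_0=\sum_aw_a\mu_a$, where the $\mu_a$ are the conditional laws on the cells of positive mass. Fix one such cell, contained in $B(b,\rho)$, and put
$$\gamma=N(b,\tau I_n),\qquad e_y(x)=\frac{\varphi_\tau(x-y)}{\varphi_\tau(x-b)}.$$
The function $y\mapsto e_y(x)$ extends to an entire function on $\mathbb C^n$. For $y=b+u+\mathrm iv$ with $\|u\|^2+\|v\|^2\le9\rho^2$, a Gaussian integral gives
\begin{equation}\label{complex}
\|e_y\|_{L^{2k}(\gamma)}=\exp\frac{(2k-1)\|u\|^2+\|v\|^2}{2\tau}\le e.
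\end{equation}
Let $z\in B(b,2\rho)$ and let $u_0,\dots,u_M$ be unit vectors. Apply Cauchy's formula to $\zeta\mapsto e_{z+\sum_j\zeta_ju_j}(x)$ on the torus $|\zeta_j|=\rho/(M+1)$. By Minkowski's inequality and (\ref{complex}),
$$\big\|(u_0\otimes\dots\otimes u_M):\nabla_z^{M+1}e_z\big\|_{L^{2k}(\gamma)}\le e\Big(\frac{M+1}\rho\Big)^{M+1}.$$
For $y$ in the cell, let $\mathrm{Res}_y(x)=f(y)-\Pi_yf$ with $f(z)=e_z(x)$. In (\ref{expansion}) we have $z_{M+1}\in B(b,2\rho)$, so
\begin{equation}\label{kappa}
\|\mathrm{Res}_y\|_{L^{2k}(\gamma)}\le\kappa:=e\,(2M+2)^{M+1}\prod_{j=0}^M\frac{r_j}\rho=e\,(2M+2)^{M+1}\sqrt N\,F_M(n,N).
\end{equation}

\subsection{Proof Step 3: Sampling the Remainder}
Draw $Y_1,\dots,Y_N$ independently from $\mu_a$, and define
$$\Lambda_af=\int\Pi_yf\,d\mu_a(y)+\frac1N\sum_{i=1}^N\big(f(Y_i)-\Pi_{Y_i}f\big).$$
Let $q^a(x)=\Lambda_a\varphi_\tau(x-\cdot)$ and $p^a=\mu_a*\varphi_\tau$. Then
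$$\Delta(x):=\frac{q^a(x)-p^a(x)}{\varphi_\tau(x-b)}=\frac1N\sum_{i=1}^N\mathrm{Res}_{Y_i}(x)-\E\,\mathrm{Res}_{Y_1}(x).$$
For i.i.d.\ real random variables $\xi_i$, symmetrization and the inequalities of Khintchine and Minkowski give
$$\Big\|\frac1N\sum_i\xi_i-\E\xi_1\Big\|_{2k}\le\frac{2\sqrt{2k}}N\Big\|\sum_i\xi_i^2\Big\|_k^{1/2}\le2\sqrt{\frac{2k}N}\,\|\xi_1\|_{2k}.$$
Apply this at each $x$, raise it to the power $2k$ and integrate against $\gamma$. By (\ref{kappa}), some realization of the sample satisfies $\|\Delta\|_{L^{2k}(\gamma)}\le2\sqrt{2k/N}\,\kappa$. We fix such a realization.

Put $\bar e=\int e_y\,d\mu_a(y)$. By Jensen's inequality,
$$\int\bar e^{\,2-2k}d\gamma\le\sup_{y\in B(b,\rho)}\int e_y^{2-2k}d\gamma\le e^{2k^2\rho^2/\tau}=e^{2k/9}.$$
The Cauchy--Schwarz inequality and $2\sqrt2\,e^{10/9}<9$ now give
\begin{equation}\label{cell}
\Big(\int\frac{|q^a-p^a|^k}{(p^a)^{k-1}}dx\Big)^{1/k}=\Big(\int|\Delta|^k\,\bar e^{\,1-k}d\gamma\Big)^{1/k}\le e^{1/9}\|\Delta\|_{L^{2k}(\gamma)}\le9\sqrt k\,(2M+2)^{M+1}F_M(n,N).
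\end{equation}

\subsection{Proof Step 4: Combining the Cells}
Let $\Lambda=\sum_aw_a\Lambda_a$. The function $(q,p)\mapsto|q-p|^kp^{1-k}$ is jointly convex on $\R\times(0,\infty)$, being the perspective of $u\mapsto|u-1|^k$. So the bound (\ref{cell}) passes to $q_\tau=\sum_aw_aq^a$ and $p_\tau=\sum_aw_ap^a$. This is the claimed error bound.

Merge the terms of $\Lambda$ that have the same node and the same order. There remain at most one term of order $j$ for each point of $\mathcal C_j$, $0\le j\le M$, and at most $P_\rho N$ terms of order $0$ at the sample points. Each of these $M+2$ groups has length at most $P_\rho N$ and cost at most $nP_\rho N$. All nodes are within distance $\rho$ of $K$, and the norms of the coefficients sum to at most $2(M+1)+1$.\qed

\section{Proof of Theorem 3}
\subsection{Proof Step 1: The Density Ratio and Its Gradient}
Let $h_t=q_t/p_t$. Since $q_t=q_\tau*\varphi_{t-\tau}$ and $p_t=p_\tau*\varphi_{t-\tau}$, Bayes' formula and differentiation under the integral give
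$$h_t(x)=\E[h_\tau(X_\tau)\mid X_t=x],\qquad\nabla h_t(x)=\frac{\Cov\big(h_\tau(X_\tau),X_\tau\mid X_t=x\big)}{t-\tau}.$$
By the first identity, $\|h_t-1\|_{L^k(p_t)}\le\eta$. Markov's inequality then gives $p_t(G_t^c)\le(2\eta)^k$.

By the Brownian bridge decomposition, $X_\tau=(1-\frac\tau t)X_0+\frac\tau tX_t+\sqrt{\tau(t-\tau)/t}\,Z'$, with $Z'$ standard Gaussian and independent of $(X_0,X_t)$. Writing $v(x)=\mathrm{tr}\,\Cov(X_0\mid X_t=x)$, we get
$$\|\Cov(X_\tau\mid X_t=x)\|_{\rm op}\le\frac{(t-\tau)^2}{t^2}v(x)+\frac{\tau(t-\tau)}t.$$
Apply the Cauchy--Schwarz inequality to $\langle u,\nabla h_t(x)\rangle$ for each unit vector $u$. As $\tau\le t-\tau$,
$$t\|\nabla h_t(x)\|^2\le\E\big[(h_\tau(X_\tau)-1)^2\mid X_t=x\big]\big(1+v(x)/t\big).$$
Since $k\ge4$, a second application gives
\begin{equation}\label{gradh}
t\,\E\|\nabla h_t(X_t)\|^2\le\eta^2\big(1+\|v\|_{L^2(p_t)}/t\big).
\end{equation}

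\subsection{Proof Step 2: The Posterior Variance}
Let $\mathcal C$ be the set of centers of a minimal $\sqrt t$-covering of $K$. Let $c$ and $\hat X$ be the points of $\mathcal C$ nearest to $X_0$ and to $X_t=X_0+\sqrt tZ$, respectively. Let $\Gamma$ be the maximum of $0$ and of the variables $\langle Z,c'-c''\rangle/\|c'-c''\|$ over distinct $c',c''\in\mathcal C$.

The inequality $\|X_t-\hat X\|\le\|X_t-c\|$ is equivalent to $\|\hat X-c\|^2\le2\langle X_t-c,\hat X-c\rangle$. Hence $\|\hat X-c\|\le2\sqrt t(1+\Gamma)$ and $\|\hat X-X_0\|\le\sqrt t(3+2\Gamma)$. Also $\Pr(\Gamma>u)\le|\mathcal C|^2e^{-u^2/2}$. Since $\hat X$ is a function of $X_t$, we have $v(X_t)\le\E[\|X_0-\hat X\|^2\mid X_t]$, and so
$$\|v\|_{L^2(p_t)}\le t\,\big(\E(3+2\Gamma)^4\big)^{1/2}=\cO\big(t\log(2|\mathcal C|)\big).$$
On $G_t$ we have $\|\nabla q_t/q_t-\nabla\log p_t\|=\|\nabla h_t\|/h_t\le2\|\nabla h_t\|$. The theorem follows from (\ref{gradh}).\qed

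\section{Proof of Theorem 4}
\subsection{Proof Step 1: From Circuits to Networks}
We collect the standard ReLU arithmetic in one lemma. For $V\ge4$, a \emph{circuit} is an acyclic computation whose gates are affine functions, products of two numbers, the maps $z\mapsto e^{\min\{z,0\}}$ and $z\mapsto1/\max\{z,1/V\}$, and at most one maximum of any number of arguments.

\begin{lemma}\label{lem:circuit}
Suppose a circuit has $H$ layers, $G$ gates (counting inputs) and $E$ wires, with $G+E\le V$. Suppose that its coefficients, and its gate values on a set $\Omega$ of inputs, are at most $V$ in absolute value. Then a ReLU network of depth $\cO(H^3\log^2V)$ and width $\cO(G)$, with $\cO(G+E)$ nonzero weights per layer, computes every output within $1/V$ on $\Omega$.
\end{lemma}
\begin{proof}
On arguments in $[-2V,2V]$, every gate is $V^2$-Lipschitz for the maximum norm. If every gate is implemented there within $\xi=V^{-2H-1}$, then by induction the error after $h\le H$ layers is at most $\xi V^{2h}\le1/V$.

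Affine gates are exact. So is the maximum, computed by a tournament of depth $\cO(\log G)$. Values are carried forward by $z=\ReLU(z)-\ReLU(-z)$. By \cite[Proposition 3]{Yarotsky}, a product of numbers bounded by $2^a$ is computed within $2^{-a}$ at constant width and depth $\cO(a)$.

For the other two gates, take $a=\lceil\log_2(4V^3/\xi)\rceil=\cO(H\log V)$. For $z\in[-2V,0]$,
$$\big|e^z-(1+z/2^a)^{2^a}\big|\le z^2/2^{a+1}\le\xi/2.$$
For $z\in[1/V,2V]$ and $u=1-z/(2V)$,
$$\Big|\frac1z-\frac1{2V}\prod_{i=0}^{a-1}(1+u^{2^i})\Big|=\frac{u^{2^a}}z\le Ve^{-2^a/(2V^2)}\le\xi/2.$$
Each formula uses $\cO(a)$ squarings in $[0,1]$, which we clamp to that interval, and at most $a$ multiplications by numbers in $[1,2]$. Errors are amplified by at most $2^{\cO(a)}$, so precision $2^{-\cO(a)}$ per product suffices. Thus each of these gates needs constant width and depth $\cO(a^2)$.
\end{proof}

\subsection{Proof Step 2: The Circuit}
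Let $\varphi^*(x)=\max_\alpha\varphi_t(x-c_\alpha)$ and $\ell_\alpha=(\langle x,c_\alpha\rangle-\|c_\alpha\|^2/2)/t$, so that
$$E_\alpha:=\varphi_t(x-c_\alpha)/\varphi^*(x)=\exp\big(\ell_\alpha-\max_\beta\ell_\beta\big).$$
For a tuple $\mathbf i=(i_1,\dots,i_j)$ of coordinates, define $H_{\alpha,\mathbf i}$ by
$$\partial_{y_{i_1}}\cdots\partial_{y_{i_j}}\varphi_t(x-y)\big|_{y=c_\alpha}=H_{\alpha,\mathbf i}\,\varphi_t(x-c_\alpha).$$
It equals $\prod_l\mathsf h_{\nu_l}(x_l-c_{\alpha,l})$, where $\nu_l$ is the multiplicity of $l$ in $\mathbf i$, and
$$\mathsf h_0=1,\qquad\mathsf h_1(z)=z/t,\qquad\mathsf h_{\nu+1}(z)=\big(z\,\mathsf h_\nu(z)-\nu\,\mathsf h_{\nu-1}(z)\big)/t.$$
So each $H_{\alpha,\mathbf i}$ takes $\cO(M)$ gates. As $t\nabla_x\varphi_t(x-y)=(y-x)\varphi_t(x-y)$, the product $q_t\tilde m_t$ is obtained by applying $\Lambda$ to $y\mapsto y\,\varphi_t(x-y)$. By the Leibniz rule, $\tilde m_t=A/B$, where
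$$B_\alpha=\sum_{\mathbf i}T_{\alpha,\mathbf i}E_\alpha H_{\alpha,\mathbf i},\qquad B=\sum_\alpha B_\alpha=\frac{q_t}{\varphi^*},\qquad A=\sum_\alpha\Big(B_\alpha c_\alpha+\sum_{\mathbf i}T_{\alpha,\mathbf i}\sum_{l=1}^{j_\alpha}E_\alpha H_{\alpha,\mathbf i\setminus l}\,\mathbf e_{i_l}\Big).$$
Here $\mathbf i$ ranges over $\{1,\dots,n\}^{j_\alpha}$, the tuple $\mathbf i\setminus l$ omits the $l$th entry, and the $\mathbf e_i$ are the standard basis vectors. These formulas form a circuit with $\cO(M)$ layers and $\cO(M^2\cK)$ gates and wires.

\subsection{Proof Step 3: The Domain}
Let $\Omega$ be the set of $(x,t)$ with
$$t_0\le t\le16R^2/\delta^2,\qquad x\in G_t,\qquad\|x\|\le U^3,\qquad p_t(x)\ge U^{-3}\varphi^*(x).$$
For such $t$ we have $\E\|X_t\|^2\le R^2+nt\le U^2$, so the third condition fails with probability at most $U^{-4}$. The fourth fails with probability at most $U^{-3}\int\varphi^*\le JU^{-3}\le U^{-2}$. The sum of these is at most $\delta^2t_0/(64R^2)$.

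On $\Omega$ we have $B\ge U^{-3}/2$. By admissibility, the nodes and the tensor entries are bounded by $U$. All gate values are therefore bounded by $V=U^{CM}$ for a large absolute constant $C$, and both reciprocal gates receive arguments at least $1/V$. Lemma~\ref{lem:circuit} yields a network $u(x,t)$ of the stated depth and size with
$$\|u-\tilde m_t\|\le\sqrt n/V\le\delta\sqrt{t_0}/16\quad\text{on }\Omega.$$

\subsection{Proof Step 4: Bounding the Output}
Clamp each coordinate of $u$ to $[-2R,2R]$, obtaining $\bar u$. With $n$ approximate squarings, compute $\sigma$ with $|\sigma-\|\bar u\|^2|\le R^2$. Put $g=\ReLU(\sigma-5R^2)/R$, and let $s_\theta$ have coordinates $\ReLU(\bar u_l-g)-\ReLU(-\bar u_l-g)$.

If $\|\bar u\|\ge3R$ then $g\ge3R$ and $s_\theta=0$. Otherwise $\|s_\theta\|\le\|\bar u\|<3R$. Thus $\|s_\theta\|\le3R$ everywhere. If $\|u\|\le2R$ then $s_\theta=u$. If $\|u\|>2R$ then $\|u-m_t\|>R$, while $\|s_\theta-m_t\|\le4R$. In both cases $\|s_\theta-m_t\|\le4\|u-m_t\|$, which proves (\ref{neterror}) on $\Omega$.

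\subsection{Proof Step 5: Dimension-Free Width}
Let $M=1$. The nodes $c_\alpha$ and the vectors $T_\alpha$ with $j_\alpha=1$ span a subspace $\mathcal H$ of dimension at most $2J$. In this case $B_\alpha$ equals $T_\alpha E_\alpha$ or $E_\alpha\langle T_\alpha,x-c_\alpha\rangle/t$, according as $j_\alpha$ is $0$ or $1$, and
$$A=\sum_\alpha B_\alpha c_\alpha+\sum_{j_\alpha=1}E_\alpha T_\alpha.$$
So $\tilde m_t$ takes values in $\mathcal H$ and depends only on the projection $x'$ of $x$ onto $\mathcal H$. In orthonormal coordinates of $\mathcal H$, these formulas form a circuit with $\cO(1)$ layers, $\cO(J)$ gates and $\cO(J^2)$ wires. Repeat Steps 3 and 4 in these coordinates, with $\|x'\|$ in place of $\|x\|$ and $2J^2$ in place of $\cK$ in the definition of $U$. The projection onto $\mathcal H$ and its inclusion in $\R^n$ are absorbed into the first and last affine maps. The resulting network has the stated width and depth.\qed

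\section{Proof of Theorem 5}
In this section, constants depend only on $d$ and $M$. We divide all lengths by $\sqrt{t_0}$, which does not increase the size of a network. The noise then has unit variance, and the hypothesis $\mathcal E_{t_0}\le\delta^2/t_0$ says that the network is within $\delta$ of the posterior mean in $L^2$. The covering condition follows from
\begin{equation}\label{cover}
\cN(K,r)\le\max\{1,Pr^{-d}\}\quad\text{for all }r>0.
\end{equation}

\subsection{Proof Step 1: The Hard Distributions}
Put
$$g=\lceil d\rceil,\qquad n_1=\Big\lfloor\frac{n-g}{M+1}\Big\rfloor\ge2,\qquad C_1=2^{g+M}e^{g\pi^2},\qquad\delta'=20\sqrt{C_1}\,\delta.$$
Then $n_1=\Omega(n)$, and $\delta'\le1$ if $c$ is small. Define
$$M'=\min\{M,M_*(n_1,\delta')\},\qquad\bar N=\min\{n_1^M,N_*(n_1,\delta')\},\qquad b=\lfloor\bar N/n_1^{M'-1}\rfloor,\qquad N=b\,n_1^{M'-1}.$$
By Lemma~\ref{lem:order}, $n_1^{M'-1}\le\bar N\le n_1^{M'}$. Hence $1\le b\le n_1$ and $\bar N/2\le N\le N_{M'}(n_1,\delta')$. Moreover, $\bar N$ equals either $n_1^M$ or $N_{M'}(n_1,\delta')$, and the latter is $\Omega(N_{M'}(n,\delta))$. Therefore
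\begin{equation}\label{choiceN}
F_{M'}(n_1,N)\ge\delta',\qquad N=\Omega\big(\min\{n^M,N_{M'}(n,\delta)\}\big).
\end{equation}

For a small constant $c_1$, let $\ell=\lfloor(c_1P)^{1/g}\rfloor$ and $P'=\ell^g$. If $t_0$ is small then $\ell\ge1$, so $2^{-g}c_1P\le P'\le c_1P$. Set
$$r_j=(n_1^{j-1}/N)^{1/d}\le1\quad(1\le j\le M'),\qquad r_0=r_1/2,\qquad n_0=n-g-M'n_1\ge n_1.$$
A \emph{label} is a pair $(a,\mathbf i)$ with $a\in\{1,\dots,\ell\}^g$ and $\mathbf i\in\{1,\dots,n_1\}^{M'-1}\times\{1,\dots,b\}$. There are $P'N$ labels. For a family $\omega=(\omega_{a,\mathbf i})$ of unit vectors in $\R^{n_0}$, let $p_\omega$ be the uniform distribution on the points
$$\big(a,\ r_1\mathbf e_{i_1},\ \dots,\ r_{M'}\mathbf e_{i_{M'}},\ r_0\,\omega_{a,\mathbf i}\big)\in\R^g\times(\R^{n_1})^{M'}\times\R^{n_0}.$$

We check (\ref{cover}). Let $\lambda=\sqrt{M+1}$. For $1\le j\le M'$, the points that share $(a,i_j,\dots,i_{M'})$ lie in a ball of radius $\lambda r_{j-1}$, and there are $P'r_j^{-d}$ such groups. For $j=1$ the groups are single points.
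\begin{itemize}
\item If $r<\lambda r_{M'}$, take the least $j\ge1$ with $r<\lambda r_j$. Then $P'r_j^{-d}\le P'(\lambda/r)^d$ balls suffice.
\item If $\lambda r_{M'}\le r<2\lambda$, one ball for each $a$ suffices, and $P'\le P'(2\lambda/r)^d$.
\item If $r\ge2\lambda$, all points are within $r/2$ of the cube $[1,\ell]^g\times\{0\}$, which is covered by $\lceil\sqrt g\,\ell/r\rceil^g$ balls of radius $r/2$. This number is either $1$ or at most $(2\sqrt g)^gP'r^{-g}\le(2\sqrt g)^gP'r^{-d}$.
\end{itemize}
So (\ref{cover}) holds for small $c_1$. In the original units the diameter is at most
$$\sqrt{t_0}(\sqrt g\,\ell+2\lambda)\le\sqrt g\,(c_1C_P)^{1/g}+2\lambda\sqrt{t_0},$$
which is at most $C_P^{1/d}\le R$ for small $c_1$ and $t_0$. Thus every $p_\omega$, returned to the original units, belongs to $\cP$.

Write a noisy sample from $p_\omega$ as $(\xi,\zeta)$, where $\xi=(\xi_0,\xi_1,\dots,\xi_{M'})$ collects the first $M'+1$ blocks and $\zeta\in\R^{n_0}$. Let $Y=r_0\omega_{a,\mathbf i}$ be the last block of the clean sample, so that $\|Y\|\le1/2$. Define
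$$m_\omega(\xi,\zeta)=\E[Y\mid\xi,\zeta],\qquad\bar m_\omega(\xi)=\E[Y\mid\xi]=r_0\sum_{a,\mathbf i}\Pr(a,\mathbf i\mid\xi)\,\omega_{a,\mathbf i}.$$
The joint law of $\xi$ and the label does not depend on $\omega$. The last formula therefore defines $\bar m_\omega$ as a linear function of $\omega$, for arbitrary vectors $\omega_{a,\mathbf i}$.

\subsection{Proof Step 2: Recovering the Displacements}
\begin{lemma}\label{lem:decode}
For arbitrary vectors $\omega_{a,\mathbf i}$, let $|\omega|^2=\frac1{P'N}\sum_{a,\mathbf i}\|\omega_{a,\mathbf i}\|^2$. Then $\|\bar m_\omega\|_{L^2}\ge10\,\delta\,|\omega|$.
\end{lemma}
\begin{proof}
Define the real functions
$$\chi(u)=(2\pi)^{-g}\int_{[-\pi,\pi]^g}e^{\|\theta\|^2/2+\mathrm i\langle\theta,u\rangle}d\theta,\qquad\psi_{a,\mathbf i}(\xi)=\chi(\xi_0-a)\prod_{j=1}^{M'}\xi_{j,i_j}.$$
For $a\in\mathbb Z^g$ and standard Gaussian $Z$, we have $\E\chi(a+Z)=\mathbf 1\{a=0\}$. Given the label, the blocks are independent. Hence the conditional mean of $\psi_{a,\mathbf i}$ is $r_1\cdots r_{M'}$ if the label is $(a,\mathbf i)$, and is zero otherwise. It follows that
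\begin{equation}\label{decode}
\E[\psi_{a,\mathbf i}\,\bar m_\omega]=\frac{r_0r_1\cdots r_{M'}}{P'N}\,\omega_{a,\mathbf i}.
\end{equation}

The label is uniform on a product set, so the blocks $\xi_0,\dots,\xi_{M'}$ are also unconditionally independent. The Gram matrix of the $\psi_{a,\mathbf i}$ is thus a tensor product with one factor for each block. For $j\ge1$ the factor is a principal submatrix of $\E[\xi_j\xi_j^\top]\preceq2I$. For $j=0$, the density of $\xi_0$ is at most $P'^{-1}\sup_u\sum_{a\in\mathbb Z^g}\varphi_1(u-a)\le2^g/P'$, and the identities of Plancherel and Parseval give
$$\int\Big(\sum_a\beta_a\chi(u-a)\Big)^2du\le e^{g\pi^2}\sum_a\beta_a^2.$$
So the Gram matrix has norm at most $C_1/P'$. Applying this to each coordinate of $\bar m_\omega$,
$$\sum_{a,\mathbf i}\big\|\E[\psi_{a,\mathbf i}\,\bar m_\omega]\big\|^2\le\frac{C_1}{P'}\|\bar m_\omega\|_{L^2}^2.$$
Together with (\ref{decode}), (\ref{FM}) and (\ref{choiceN}), this gives
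\[\|\bar m_\omega\|_{L^2}\ge\frac{r_0r_1\cdots r_{M'}}{\sqrt{C_1N}}|\omega|=\frac{F_{M'}(n_1,N)}{2\sqrt{C_1}}|\omega|\ge10\,\delta\,|\omega|.\qedhere\]
\end{proof}

\subsection{Proof Step 3: A Common Reference Measure}
The error of a network is measured under a law that depends on $\omega$. To compare different $\omega$, let $\gamma=N(0,I_{n_0})$ and $Q=\mathrm{law}(\xi)\otimes\gamma$, and write $\|\cdot\|_\gamma$ and $\|\cdot\|_Q$ for the $L^2$ norms. The noisy sample has density
$$\varrho_\omega(\xi,\zeta)=\sum_{a,\mathbf i}\Pr(a,\mathbf i\mid\xi)\exp\big(r_0\langle\zeta,\omega_{a,\mathbf i}\rangle-r_0^2/2\big)$$
with respect to $Q$. Moreover $m_\omega=\nabla_\zeta\log\varrho_\omega$ and $\bar m_\omega=\int\zeta\varrho_\omega\,d\gamma$.

\begin{lemma}\label{lem:separate}
Let $\omega,\omega'$ be families of unit vectors with $|\omega-\omega'|\ge1$. Let $s,s'$ take values in the ball $B(0,1/2)\subset\R^{n_0}$, and suppose that $\|\sqrt{\varrho_\omega}(s-m_\omega)\|_Q\le\delta$ and $\|\sqrt{\varrho_{\omega'}}(s'-m_{\omega'})\|_Q\le\delta$. Then $\|s-s'\|_Q>\delta^2/2$.
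\end{lemma}
\begin{proof}
Suppose not. Write $\varrho,\varrho'$ for the two densities and put $f_\pm=\sqrt\varrho\pm\sqrt{\varrho'}$. Since $r_0\le1/2$, Jensen's inequality and Gaussian integration show that for every $\xi$ and unit vector $u$,
\begin{equation}\label{moments}
\int\sqrt\varrho\,d\gamma\ge e^{-1/32},\qquad\int\varrho^2d\gamma\le e^{1/4},\qquad\int\langle u,\zeta\rangle^2\varrho\,d\gamma\le\frac54,
\end{equation}
and likewise for $\varrho'$.

For fixed $\xi$, the functions $f_+$ and $f_-$ are orthogonal in $L^2(\gamma)$, with $\|f_+\|_\gamma\le2$ and $\int f_+d\gamma\ge2e^{-1/32}$. Bessel's inequality for the constant function $1$ gives $(\int f_-d\gamma)^2\le(1-e^{-1/16})\|f_-\|_\gamma^2$. By the Gaussian Poincar\'e inequality, $\|\nabla_\zeta f_-\|_\gamma^2\ge\mathrm{Var}_\gamma f_-\ge e^{-1/16}\|f_-\|_\gamma^2$. Integrating over $\xi$, we get $\|\nabla_\zeta f_-\|_Q\ge\frac34\|f_-\|_Q$.

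On the other hand,
$$2\nabla_\zeta f_-=\sqrt\varrho\,(m_\omega-s)-\sqrt{\varrho'}\,(m_{\omega'}-s')+f_-s+\sqrt{\varrho'}\,(s-s').$$
As $\|s-s'\|\le1$ pointwise, the last term has squared norm at most $\|\varrho'\|_Q\|s-s'\|_Q\le\delta^2$. Hence $\frac32\|f_-\|_Q\le3\delta+\frac12\|f_-\|_Q$, that is, $\|f_-\|_Q\le3\delta$.

Finally, by (\ref{moments}), for every unit vector $u$,
$$\langle u,\bar m_\omega-\bar m_{\omega'}\rangle=\int\langle u,\zeta\rangle f_+f_-\,d\gamma\le\sqrt5\,\|f_-\|_\gamma.$$
So $\|\bar m_{\omega-\omega'}\|_{L^2}\le3\sqrt5\,\delta<10\,\delta$, which contradicts Lemma~\ref{lem:decode}.
\end{proof}

\subsection{Proof of Part 1 (Size)}
We use two published results.
\begin{itemize}
\item The real-valued functions computed by a fixed ReLU architecture with $S$ parameters and $D$ layers have pseudo-dimension $\cO(SD\log S)$ \cite{BHLM}.
\item If a class of $[0,1]$-valued functions has pseudo-dimension $v$, then for any probability measure, its $\beta$-separated subsets in $L^1$ have at most $e(v+1)(2e/\beta)^v$ elements \cite{Haussler}.
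\end{itemize}
Restrict the coordinates of the $\omega_{a,\mathbf i}$ to $\pm n_0^{-1/2}$. By the Gilbert--Varshamov bound, there are at least $\exp(n_0P'N/8)$ such families, any two of which differ in at least a quarter of their coordinates. Any two of them satisfy $|\omega-\omega'|\ge1$.

For each of these families take an accurate network, and let $\bar s_\omega$ be its last $n_0$ outputs, each clamped to $[-1,1]$. Let $s_\omega$ be the projection of $\bar s_\omega$ onto $B(0,1/2)$. Both operations are $1$-Lipschitz and fix the values of $m_\omega$. Lemma~\ref{lem:separate} therefore applies, and gives $\|\bar s_\omega-\bar s_{\omega'}\|_Q\ge\|s_\omega-s_{\omega'}\|_Q>\delta^2/2$.

To obtain scalar functions, add an input $l\in\{1,\dots,n_0\}$ and put
$$\Phi_\omega(x,l)=\sum_{l'=1}^{n_0}\ReLU\Big(\frac{\bar s_{\omega,l'}(x)+1}2-|l-l'|\Big)=\frac{\bar s_{\omega,l}(x)+1}2\in[0,1].$$
Since $S\ge\max\{n,D\}$, this is a network of size $\cO(S)$ and depth $\cO(D)$. Under the product of $Q$ and the uniform law of $l$,
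$$\|\Phi_\omega-\Phi_{\omega'}\|_{L^1}\ge\|\Phi_\omega-\Phi_{\omega'}\|_{L^2}^2>\frac{\delta^4}{16n}.$$
There are $S^{\cO(S)}$ architectures of size $\cO(S)$. Applying the two cited results to each of them gives
$$n_0P'N/8=\cO\big(SD\log S\cdot\log(n/\delta)\big).$$
Since $n_0=\Omega(n)$ and $P'=\Omega(P)$, the claim follows from (\ref{choiceN}) and $N_{M'}\ge N_*$.

\subsection{Proof of Part 2 (Width)}
Use the construction with $M=1$, and let $n_2=\min\{n_0,P'N\}$. By (\ref{choiceN}), $n_2=\Omega(\min\{n,P\delta^{-2d/(d+4)}\})$. Assign the vectors $\mathbf e_1,\dots,\mathbf e_{n_2}$ cyclically to the labels, so that each is used by at most a fraction $2/n_2$ of them. Call this family $\omega$.

The output of a network is an affine function of its last hidden layer. So its last $n_0$ outputs take values in a linear subspace of dimension at most $W+1$. Let $\Pi$ be the projection onto the orthogonal complement of that subspace. If the network is accurate, then Jensen's inequality and Lemma~\ref{lem:decode} give
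$$\delta^2\ge\E\|\Pi m_\omega\|^2\ge\E\|\Pi\bar m_\omega\|^2=\|\bar m_{\Pi\omega}\|_{L^2}^2\ge100\,\delta^2|\Pi\omega|^2\ge100\,\delta^2\Big(1-\frac{2(W+1)}{n_2}\Big).$$
The last step uses $\sum_l\|(I-\Pi)\mathbf e_l\|^2\le W+1$. Hence $2W\ge W+1\ge0.49\,n_2$.\qed

\end{document}
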